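\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Crit}{Crit}
\newcommand{\hmin}{h_{\min}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathbb{L}}

\title{An elementary proof of the oracle inequality for adaptive kernel density estimation with directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the bandwidth selection rule of Pham Ngoc for kernel density estimation on the sphere. We give a short and self-contained proof of its oracle inequality. A stopping argument and a scalar Chernoff bound replace the concentration theory of $U$-statistics. The assumptions and the leading constant are unchanged, and the remainder is smaller. The minimal penalty and the adaptive rates follow from the same estimate.
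\end{abstract}

\section{Introduction}

Kernel estimators of a density on the sphere go back to \cite{HWC} and \cite{Bai}, and their accuracy depends on the bandwidth. Pham Ngoc \cite{PN} selects it by a spherical version, called SPCO, of the Penalized Comparison to Overfitting method of Lacour, Massart and Rivoirard \cite{LMR}. The main result of \cite{PN} is an oracle inequality whose leading constant can be taken arbitrarily close to one. Its proof follows \cite{LMR} and relies on two substantial results. The first is the exponential inequality for degenerate $U$-statistics of Houdr\'e and Reynaud-Bouret \cite{HRB}, which is built on Talagrand's inequality and requires four norms of the kernel to be bounded. The second is Proposition 4.1 of \cite{LMRB}, which compares the loss with the risk and requires six assumptions to be checked. Among later works, \cite{Varet} obtains a remainder of the same form for matrix bandwidths, and the extensions to regression in \cite{CM} and \cite{HM} still use the inequality for $U$-statistics. For nested wavelet projections, \cite{Hoang} reduces the method to penalized least squares, with a penalty constant depending on a bound for the density. We know of no earlier elementary proof of the theorem of \cite{PN}.

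In this paper we give such a proof. All that is needed is to control the scalar product of the errors of two estimators. We write one error as a random walk in $\LL_2$, stop it when it leaves a ball, and use the stopped walk as the integrand of two real martingales. The first martingale shows that the walk does not leave the ball. The second is then one half of the $U$-statistic, and reading the sample backwards gives the other half. The resulting estimate replaces both results quoted above. It also saves a factor $x$ in each of the last two terms of the oracle inequality, $x$ being the deviation parameter.

Several ingredients are borrowed. The reduction to scalar products and their decomposition come from \cite{LMR} and \cite{PN}. The martingale structure of degenerate $U$-statistics is classical: it is used in \cite{Hall} for the integrated squared error, in \cite{HRB}, and in \cite{Ziemann} for an elementary proof of the Hanson--Wright inequality. Our scalar bound is a simple case of Bernstein's inequality for martingales \cite{Freedman}. Keeping a process in a ball by expanding its squared norm and truncating the martingale term is a known device in online learning \cite{DHK} and stochastic optimization \cite{GDG}. Our contribution is to combine these ideas into a proof of the oracle inequality that quotes no concentration theorem.

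Section \ref{estimation} recalls the procedure and Section \ref{rates} states the results. They are proved in Section \ref{proofs}. The Appendix contains a computation on the normalizing constants.

\bigskip
\textbf{Notations.} We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum of two reals. The unit sphere $\Sp$ of $\mathbb{R}^d$ carries its surface measure $\omega_d$, of total mass $\sigma_{d-1}$. The norm and scalar product of $\LL_2(\Sp,\omega_d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum norm. The Euclidean scalar product of $y$ and $z$ is $y^Tz$.

\section{Estimation procedure}\label{estimation}

The setting is that of \cite{PN}. Let $d\geq3$ and let $X_1,\dots,X_n$ be independent points of $\Sp$, each with density $f$ with respect to $\omega_d$.

\subsection{Directional kernel estimators}

\textbf{Assumption 1.} The function $K:[0,\infty)\to[0,\infty)$ is bounded and Riemann integrable, and
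\[
R_0(K):=2^{(d-3)/2}\sigma_{d-2}\int_0^\infty u^{(d-3)/2}K(u)\,du\ \in\ (0,\infty).
\]

For a bandwidth $h>0$ and $y,z\in\Sp$, set
\[
k_{h,y}(z):=c_0(h)K\Big(\frac{1-y^Tz}{h^2}\Big),\qquad
c_0(h)^{-1}:=\int_{\Sp}K\Big(\frac{1-y^Tz}{h^2}\Big)\omega_d(dz).
\]
By rotation invariance, $c_0(h)$ does not depend on $y$. Thus $k_{h,y}$ is a probability density and $k_{h,y}(z)=k_{h,z}(y)$. The kernel estimator and its mean are
\[
\hat f_h:=\frac1n\sum_{i=1}^n k_{h,X_i},\qquad f_h:=\E\hat f_h .
\]
The quantities
\[
v_{h,g}:=\langle k_{h,y},k_{g,y}\rangle,\qquad v_h:=v_{h,h}
\]
do not depend on $y$ either, and $v_h\leq\|K\|_\infty c_0(h)$. In \cite{PN}, $v_h$ is written $c_0^2(h)c_2(h)$.

\subsection{Bandwidth selection}

The candidate bandwidths form the set
\[
\HH:=\Big\{\frac1m:\ m\geq1\text{ an integer},\ m^{d-1}\leq \frac{nR_0(K)}{\|K\|_\infty}\Big\},\qquad \hmin:=\min\HH .
\]
It is understood that $h$ is left out if the integral defining $c_0(h)^{-1}$ vanishes, since $\hat f_h$ is then undefined. By Lemma \ref{constants} of the Appendix, this concerns at most finitely many $m$. Given $\lambda\in\mathbb{R}$, the SPCO estimator is $\hat f_{\hat h}$, where
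\begin{equation}\label{rule}
\hat h\in\argmin_{h\in\HH}\Big\{\|\hat f_h-\hat f_{\hmin}\|^2+\pen_\lambda(h)\Big\},\qquad
\pen_\lambda(h):=\frac{\lambda v_h-\|k_{\hmin,y}-k_{h,y}\|^2}{n}.
\end{equation}

\section{Rates of convergence}\label{rates}

\subsection{Oracle inequality}

Here is the main result.

\begin{theorem}\label{oracle}
Suppose that Assumption 1 holds and that $\|f\|_\infty<\infty$. Let $\lambda>0$ and $\varepsilon\in(0,1)$. There is an integer $n_0$, depending only on $K$ and $d$, such that for all $n\geq n_0$ and $x\geq1$, with probability at least $1-24|\HH|e^{-x}$,
\begin{equation}\label{oracle-ineq}
\begin{split}
\|\hat f_{\hat h}-f\|^2\leq{}&\Big(\max\Big(\lambda,\frac1\lambda\Big)+\varepsilon\Big)\min_{h\in\HH}\|\hat f_h-f\|^2\\
&+C(\varepsilon,\lambda)\Big(\|f_{\hmin}-f\|^2+\frac{\|f\|_\infty\,x}{n}+\frac{\|K\|_\infty c_0(\hmin)\,x^2}{n^2}\Big),
\end{split}
\end{equation}
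where $C(\varepsilon,\lambda)$ is a function of $\varepsilon$ and $\lambda$ alone.
\end{theorem}

Theorem 1 of \cite{PN} has $x^2$ and $x^3$ where (\ref{oracle-ineq}) has $x$ and $x^2$. Since $x\geq1$, it follows from Theorem \ref{oracle}, and so does its Corollary 1, which is the case $\lambda=1$.

\medskip
The same argument shows that a negative $\lambda$ leads to overfitting.

\begin{theorem}\label{minimal}
Suppose that Assumption 1 holds, that $\|f\|_\infty<\infty$ and that $\|f_{\hmin}-f\|^2=o(v_{\hmin}/n)$. Let $\lambda<0$, $\kappa>1$ and $1\leq x_n=o(\sqrt n)$. For $n$ large enough,
\[
\PP(\hat h\leq\kappa\hmin)\geq1-24|\HH|e^{-x_n}.
\]
\end{theorem}

Theorem 2 of \cite{PN} corresponds to $\kappa^{d-1}=1.23\,(2.1-1/\lambda)$ and $x_n=(n/\log n)^{1/3}$.

\subsection{Rates for the tuning-free estimator}

Let $\check h$ be the bandwidth (\ref{rule}) with $\lambda=1$. For $s,B,L>0$, let $\mathcal F(s,B,L)$ be the set of densities $f$ such that $\|f\|_\infty\leq B$ and $\|f_h-f\|\leq Lh^s$ for every $h=1/m$ at which $f_h$ is defined.

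\begin{theorem}\label{rate}
Under Assumption 1, for $n$ larger than an integer depending only on $s$, $K$ and $d$,
\[
\sup_{f\in\mathcal F(s,B,L)}\E\|\hat f_{\check h}-f\|^2\leq C(s,K,d,B,L)\,n^{-2s/(2s+d-1)}.
\]
\end{theorem}

\begin{remark}
Theorem 3 of \cite{PN} is stated for the smoothness class $\mathbf F_2(s)$ and the kernels of class $s$ of Klemel\"a \cite{Klemela}. These assumptions are used there only through Klemel\"a's bound $\|f_h-f\|=O(h^s)$, which places a density bounded by $B$ in some $\mathcal F(s,B,L)$.

The dependence on $L$ is not displayed in \cite{PN}, but it cannot be dropped. Indeed, for fixed $n$ the estimator stays in a compact subset of $\LL_2$, while $z\mapsto\sin(mz_1)$ tends weakly to $0$ as $m\to\infty$. For $0<a\leq\sigma_{d-1}^{-1}$, the risk at the smooth density $\sigma_{d-1}^{-1}+a\sin(mz_1)$ therefore has lower limit at least $a^2\sigma_{d-1}/2$.
\end{remark}

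\section{Proofs}\label{proofs}

We first establish a scalar deviation bound, then the estimate on scalar products, and we deduce the theorems from it. Fix $x\geq1$ and set $M:=\|f\|_\infty$, $V:=\max_{h\in\HH}v_h$ and
\[
\delta:=\Big(\frac{4Mx}{n}+\frac{16Vx^2}{n^2}\Big)^{1/2}.
\]
For $h\in\HH$, let
\[
b_h:=f_h-f,\qquad \xi_i^h:=\frac{k_{h,X_i}-f_h}{n},\qquad \rho_h:=\Big(\|b_h\|^2+\frac{v_h}{n}\Big)^{1/2},
\]
so that $\hat f_h-f=b_h+\sum_{i}\xi_i^h$ and the $\xi_i^h$ are centered.

The function $f_h$ is a density, and it is bounded by $M$ since $f_h(z)=\langle k_{h,z},f\rangle$. Jensen's inequality gives $\|f_h\|^2\leq v_h$, and also $\langle u,k_{h,y}\rangle^2\leq\int u^2k_{h,y}\,d\omega_d$ for $u\in\LL_2$. Hence
\begin{equation}\label{moments}
\|\xi_i^h\|\leq\frac{2\sqrt V}{n},\qquad
\E\langle u,\xi_i^h\rangle^2\leq\frac1{n^2}\int u^2f_h\,d\omega_d\leq\frac{M\|u\|^2}{n^2}.
\end{equation}
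Moreover, for $h,g\in\HH$,
\[
n^2\langle\xi_i^h,\xi_i^g\rangle-v_{h,g}=\langle f_h,f_g\rangle-\langle k_{h,X_i},f_g\rangle-\langle f_h,k_{g,X_i}\rangle .
\]
The three scalar products on the right lie in $[0,M]$, so
\begin{equation}\label{diagonal}
\Big|\langle\xi_i^h,\xi_i^g\rangle-\frac{v_{h,g}}{n^2}\Big|\leq\frac{2M}{n^2}\leq\frac{\delta^2}{n}.
\end{equation}

\begin{lemma}\label{chernoff}
Let $g\in\HH$ and $r\geq0$. For $1\leq j\leq n$, let $u_j$ be an $\LL_2$-valued measurable function of $X_1,\dots,X_{j-1}$ with $\|u_j\|\leq r$. Then
\[
\PP\Big(\Big|\sum_{j=1}^n\langle u_j,\xi_j^g\rangle\Big|>r\delta\Big)\leq2e^{-x}.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{chernoff}.} We may assume $r=1$. Put $Y_j:=(2x/\delta)\langle u_j,\xi_j^g\rangle$. By (\ref{moments}) and the definition of $\delta$, we have $|Y_j|\leq1$ and, given $X_1,\dots,X_{j-1}$, the variable $Y_j$ has mean zero and variance at most $x/n$. Since $e^t\leq1+t+t^2$ on $[-1,1]$, successive conditioning gives
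\[
\E\exp\Big(\pm\sum_{j=1}^n Y_j\Big)\leq\Big(1+\frac xn\Big)^n\leq e^x .
\]
Markov's inequality yields $\PP(|\sum_jY_j|>2x)\leq2e^{-x}$. \qed

\bigskip
The next proposition is the main step. Its bound involves $\rho_h$ but not $\rho_g$. This matters because we shall take $g=\hmin$, for which $v_g/n$ does not tend to zero.

\begin{proposition}\label{product}
Let $h,g\in\HH$. With probability at least $1-12e^{-x}$,
\[
\Big|\langle\hat f_h-f,\hat f_g-f\rangle-\langle b_h,b_g\rangle-\frac{v_{h,g}}{n}\Big|\leq\delta\,\big(3\rho_h+\|b_g\|+7\delta\big).
\]
\end{proposition}

\textbf{Proof of Proposition \ref{product}.} The expression inside the absolute value equals
\begin{equation}\label{five}
\sum_j\langle b_h,\xi_j^g\rangle+\sum_j\langle b_g,\xi_j^h\rangle
+\sum_j\Big(\langle\xi_j^h,\xi_j^g\rangle-\frac{v_{h,g}}{n^2}\Big)
+\sum_{i<j}\langle\xi_i^h,\xi_j^g\rangle+\sum_{i>j}\langle\xi_i^h,\xi_j^g\rangle .
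\end{equation}
By Lemma \ref{chernoff}, outside an event of probability at most $4e^{-x}$, the first two sums are bounded in absolute value by $\rho_h\delta$ and $\|b_g\|\delta$. By (\ref{diagonal}), the third is always bounded by $\delta^2$.

For the fourth sum, let $r:=\rho_h+3\delta$, $S_0:=0$ and $S_j:=\xi_1^h+\dots+\xi_j^h$. Let $\tau$ be the first $j\leq n$ such that $\|S_j\|>r$, with $\tau:=n$ if there is none. Then
\[
u_j:=S_{j-1}\mathbf 1_{\{j\leq\tau\}}
\]
depends only on $X_1,\dots,X_{j-1}$, and $\|u_j\|\leq r$. By Lemma \ref{chernoff}, with probability at least $1-4e^{-x}$,
\begin{equation}\label{two}
\Big|\sum_j\langle u_j,\xi_j^h\rangle\Big|\leq r\delta\qquad\text{and}\qquad\Big|\sum_j\langle u_j,\xi_j^g\rangle\Big|\leq r\delta .
\end{equation}
The first inequality and (\ref{diagonal}) give
\[
\|S_\tau\|^2=\sum_{j\leq\tau}\|\xi_j^h\|^2+2\sum_j\langle u_j,\xi_j^h\rangle
\leq\rho_h^2+\delta^2+2r\delta=\rho_h^2+2\rho_h\delta+7\delta^2<r^2 .
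\]
So the walk never leaves the ball of radius $r$, and $u_j=S_{j-1}$ for all $j$. The second inequality in (\ref{two}) now reads $|\sum_{i<j}\langle\xi_i^h,\xi_j^g\rangle|\leq r\delta$.

The fifth sum in (\ref{five}) is the fourth one computed from the reversed sample $X_n,\dots,X_1$. It therefore obeys the same bound with probability at least $1-4e^{-x}$. Adding the five bounds gives $\rho_h\delta+\|b_g\|\delta+\delta^2+2r\delta$, as claimed. \qed

\bigskip
\textbf{Proof of Theorem \ref{oracle}.} Apply Proposition \ref{product} to the pairs $(h,h)$ and $(h,\hmin)$, and write $\beta:=\|b_{\hmin}\|$. With probability at least $1-24|\HH|e^{-x}$, for all $h\in\HH$,
\begin{align}
\big|\|\hat f_h-f\|^2-\rho_h^2\big|&\leq\delta(4\rho_h+7\delta),\label{hh}\\
\Big|\langle\hat f_h-f,\hat f_{\hmin}-f\rangle-\frac{v_{h,\hmin}}{n}\Big|&\leq\rho_h\beta+\delta(3\rho_h+\beta+7\delta).\label{hhmin}
\end{align}
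We work on this event, and the rest of the proof is deterministic. Expanding the two squared norms in (\ref{rule}) and dropping $\|\hat f_{\hmin}-f\|^2-v_{\hmin}/n$, which does not depend on $h$, we see that $\hat h$ minimizes
\[
\Crit(h):=\|\hat f_h-f\|^2+(\lambda-1)\frac{v_h}{n}-2\Big(\langle\hat f_h-f,\hat f_{\hmin}-f\rangle-\frac{v_{h,\hmin}}{n}\Big).
\]
Let $\theta\in(0,1)$, $\Delta:=\beta+5\delta$ and $Q:=2\Delta^2/\theta$. The bound in (\ref{hh}) plus twice the bound in (\ref{hhmin}) equals
\[
2\rho_h\Delta+2\beta\delta+21\delta^2\leq2\rho_h\Delta+\Delta^2\leq\theta\rho_h^2+Q .
\]
Hence, for all $h\in\HH$ and whatever the sign of $\lambda$,
\begin{align}
\big|\|\hat f_h-f\|^2-\rho_h^2\big|&\leq\theta\rho_h^2+Q,\label{loss}\\
\Big|\Crit(h)-\|b_h\|^2-\lambda\frac{v_h}{n}\Big|&\leq\theta\rho_h^2+Q.\label{crit}
\end{align}

Now let $\lambda>0$, $\lambda_0:=\lambda\wedge1$, $\lambda_1:=\lambda\vee1$ and $\theta<\lambda_0$. The quantity $\|b_h\|^2+\lambda v_h/n$ lies between $\lambda_0\rho_h^2$ and $\lambda_1\rho_h^2$. Thus $\Crit(\hat h)\leq\Crit(h)$ and (\ref{crit}) give
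\[
(\lambda_0-\theta)\rho_{\hat h}^2\leq(\lambda_1+\theta)\rho_h^2+2Q .
\]
By (\ref{loss}), $\|\hat f_{\hat h}-f\|^2\leq(1+\theta)\rho_{\hat h}^2+Q$ and $(1-\theta)\rho_h^2\leq\|\hat f_h-f\|^2+Q$. Combining these three inequalities, we get for all $h\in\HH$
\[
\|\hat f_{\hat h}-f\|^2\leq A_\theta\big(\|\hat f_h-f\|^2+4Q\big),\qquad
A_\theta:=\frac{(1+\theta)(\lambda_1+\theta)}{(1-\theta)(\lambda_0-\theta)} .
\]
As $\theta\to0$, $A_\theta$ tends to $\lambda_1/\lambda_0=\max(\lambda,1/\lambda)$. Choose $\theta=\theta(\varepsilon,\lambda)$ such that $A_\theta\leq\max(\lambda,1/\lambda)+\varepsilon$. Finally,
\[
Q\leq\frac4\theta\Big(\beta^2+\frac{100Mx}{n}+\frac{400Vx^2}{n^2}\Big),
\]
and $V\leq\|K\|_\infty\max_{h\in\HH}c_0(h)\leq2\|K\|_\infty c_0(\hmin)$ for $n\geq n_0(K,d)$, by (\ref{maximum}) with $\kappa=1$. This proves (\ref{oracle-ineq}). \qed

\bigskip
\textbf{Proof of Theorem \ref{minimal}.} Take $x=x_n$ and fix $\theta\in(0,1)$ such that $(|\lambda|-\theta)/(|\lambda|+\theta)>\kappa^{1-d}$. Since $\hmin^{1-d}$ is of order $n$, so are $v_{\hmin}$ and $V$, by Lemma \ref{constants}. Hence $\delta$, $\beta$ and $Q$ tend to $0$. On the event of the previous proof, $\Crit(\hat h)\leq\Crit(\hmin)$ and (\ref{crit}) give
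\[
(\lambda-\theta)\frac{v_{\hat h}}{n}\leq(\lambda+\theta)\frac{v_{\hmin}}{n}+2\beta^2+2Q,
\qquad\text{so that}\qquad
\frac{v_{\hat h}}{v_{\hmin}}\geq\frac{|\lambda|-\theta}{|\lambda|+\theta}-o(1),
\]
where the $o(1)$ is deterministic. For large $n$, this is incompatible with $\hat h\geq\kappa\hmin$, by (\ref{maximum}). \qed

\bigskip
\textbf{Proof of Theorem \ref{rate}.} Let $\ell:=\log(24|\HH|)$, which is $O(\log n)$, and
\[
W:=\|\hat f_{\check h}-f\|^2-\tfrac32\min_{h\in\HH}\|\hat f_h-f\|^2-C(\tfrac12,1)\,\beta^2 .
\]
By Lemma \ref{constants}, $c_0(\hmin)=O(n)$. Theorem \ref{oracle} with $x=\ell+t$ then shows that $\PP(W>C'(\ell+t)^2/n)\leq e^{-t}$ for all $t\geq0$, with $C'=C'(K,d,B)$. Therefore
\[
\E W\leq\frac{C'}{n}\int_0^\infty(\ell+t)^2e^{-t}\,dt=O\Big(\frac{\log^2n}{n}\Big).
\]
For large $n$, the bandwidth $h:=1/\lceil n^{1/(2s+d-1)}\rceil$ belongs to $\HH$. We have $\beta^2\leq L^2h^{2s}$ and $\E\|\hat f_h-f\|^2\leq L^2h^{2s}+v_h/n$. Since $v_h=O(h^{1-d})$, both are $O(n^{-2s/(2s+d-1)})$, uniformly over $\mathcal F(s,B,L)$. \qed

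\section{Appendix}

The two equivalents below are classical (see Lemma 3 of \cite{PN}). We prove them for completeness.

\begin{lemma}\label{constants}
Under Assumption 1, as $h\to0$,
\[
c_0(h)\sim\frac{h^{1-d}}{R_0(K)},\qquad v_h\sim\frac{R_0(K^2)}{R_0(K)^2}\,h^{1-d}.
\]
If $a(h)$ stands for either $c_0(h)$ or $v_h$, then for fixed $\kappa\geq1$, as $n\to\infty$,
\begin{equation}\label{maximum}
\max_{h\in\HH,\ h\geq\kappa\hmin}a(h)\leq\big(\kappa^{1-d}+o(1)\big)\,a(\hmin).
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{constants}.} The image of $\omega_d$ under $z\mapsto t=y^Tz$ has density $\sigma_{d-2}(1-t^2)^{(d-3)/2}$ on $[-1,1]$. For $p\in\{1,2\}$, the substitution $t=1-h^2u$ gives
\[
h^{1-d}\int_{\Sp}K^p\Big(\frac{1-y^Tz}{h^2}\Big)\omega_d(dz)
=\sigma_{d-2}\int_0^{2/h^2}K^p(u)\,\big(u(2-h^2u)\big)^{(d-3)/2}du .
\]
As $d\geq3$, dominated convergence shows that this tends to $R_0(K^p)$, which is positive and finite because $K$ is bounded. Both equivalents follow.

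Thus $a(h)\sim ch^{1-d}$ for some $c>0$. Given $\eta>0$, there is a constant $D$ such that $a(h)\leq(1+\eta)ch^{1-d}+D$ for every $h=1/m$ at which $a$ is defined, since only finitely many such $h$ satisfy $a(h)>(1+\eta)ch^{1-d}$. The left side of (\ref{maximum}) is then at most $(1+\eta)c(\kappa\hmin)^{1-d}+D$. Divide by $a(\hmin)\sim c\hmin^{1-d}\to\infty$, let $n\to\infty$, and then let $\eta\to0$. \qed

\end{document}
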